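# Optimal Hardness of Maximum Flow in General Networks with Adaptive Channel Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node with adaptive channel width can transmit at high capacity over a short range or at low capacity over a long one. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan gave an $\frac{e}{e-1}$-approximation for maximum flow in bipartite networks of such nodes, and left general networks open. We determine the approximability of the general problem. If the largest and smallest available capacities have ratio $M$, then putting every node on the narrowest channel is an $M$-approximation. Our main result is that, for every fixed rational $M>1$, any constant factor smaller than $M$ is NP-hard to achieve. When $M$ is part of the input, we show that a factor of $N^{1-\varepsilon}$ is NP-hard on $N$ nodes, while a greedy algorithm achieves $N-1$. Both lower bounds use only two channel widths, each with a sharp transmission range. They hold for identical radios in three dimensions and for radios with two power levels in the plane. For identical radios in the plane, with $M$ part of the input, we prove a lower bound of $N^{1/2-\varepsilon}$.

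## 1 Introduction

A wireless transmitter can raise the capacity of its links by widening its channel, at the price of losing its more distant neighbors [4]. Azar et al. [2] turned this trade-off into a flow problem in which each node selects one capacity for all its outgoing links. For a single hop, from base-stations to clients, they showed that a $1-1/e$ fraction of the best throughput can be obtained efficiently, however far apart the available capacities are. They closed by asking about general networks.

There is an obvious baseline for that question, which is to ignore adaptivity and keep every node on its narrowest channel. We show that for a fixed menu of widths this baseline has the best possible worst-case guarantee, unless P = NP. In fact, it is NP-hard to tell whether adaptivity brings almost the largest conceivable gain or almost no gain. This remains true when the links are determined by the positions of the radios.

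**Problem Definition.** We apply the rule of [2] at every node. A network has a set $V$ of $N$ nodes, a source $s$, a sink $t$, and a *critical capacity* $\eta(u,v)\ge 0$ for each ordered pair of distinct nodes. The pair is a *link* if $\eta(u,v)>0$. An *assignment* gives each node $u$ a number $\tau(u)\ge0$, and the capacity of $(u,v)$ becomes

$$\psi_\tau(u,v)=\begin{cases}\tau(u)&\text{if }\tau(u)\le\eta(u,v),\\0&\text{otherwise.}\end{cases}$$

The goal is to choose $\tau$ so that the maximum $s$-$t$ flow is as large as possible. We write OPT for the optimum. A node $u$ may also have a *budget* $\beta(u)$ on its total outflow. Our algorithms allow budgets, and our lower bounds do not use them. As in [2], interference is not modeled.

The *widths* of a network are the distinct positive values of $\eta$. We scale the smallest to $1$ and call the largest, $M$, the *width ratio*. We write BASE for the maximum flow under $\tau\equiv1$. If the only widths are $1$ and $M$, any other value of $\tau(u)$ can be replaced by one of them without lowering any capacity. We then call a node *narrow* if $\tau(u)=1$ and *wide* if $\tau(u)=M$.

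In our hard instances the nodes are *radios* at points of Euclidean space. For a *standard* radio $u$,

$$\eta(u,v)=\begin{cases}M&\text{if }\|u-v\|\le1,\\1&\text{if }1<\|u-v\|\le4,\\0&\text{otherwise.}\end{cases}$$

A *strong* radio has ranges $3$ and $12$ in place of $1$ and $4$. We consider three classes of networks:

- *spatial* networks consist of standard radios in $\mathbb R^3$;
- *two-power planar* networks consist of standard and strong radios in $\mathbb R^2$;
- *uniform planar* networks consist of standard radios in $\mathbb R^2$.

In the first and third classes $\eta$ is symmetric. We place radios at integer points and let several share a point. Distinct positions can be obtained, without changing $\eta$, by scaling all coordinates by $0.999$ and moving each radio by at most $10^{-4}$.

**Related Work.** Azar et al. [2] proved that the bipartite problem is APX-hard. We know of no stronger published lower bound for general networks.

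Our reductions draw on two established techniques. The first is to combine many copies of a two disjoint paths instance [7]. Guruswami et al. [8] used it for edge-disjoint paths, and Björklund, Husfeldt and Khanna [3] used it for longest directed paths. Section 3.1 is close in spirit to the latter. The nearest result on flows is due to Shepherd and Vetta [13], who proved $m^{1/2-\varepsilon}$-hardness for the throughput of single-sink unsplittable and confluent flows on $m$ edges. In our problem flow splits freely and links can be symmetric, so both the branching restrictions and the directions of arcs must be enforced through the choice of width.

The second technique is to amplify a gap by substituting an instance into itself. It was used by Karger, Motwani and Ramkumar [9] for longest paths and by Chandrasekaran et al. [5] for maximum binary trees. Our amplification step uses covering tests in the style of Lund and Yannakakis [10]. The new point is that the step keeps working until the gap is arbitrarily close to $M$, the largest value it can have.

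**Our Results.** We begin with two simple upper bounds.

**Theorem 1.** *Maximum flow with adaptive channel width has a deterministic polynomial-time $\min(M,N-1)$-approximation in arbitrary networks, with or without budgets.*

Next, we show that the dependence on $N$ is essentially optimal.

**Theorem 2.** *Fix $\varepsilon>0$, and let the widths be $1$ and $M$, where $M\le N$ is part of the input. The problem is NP-hard to approximate within $N^{1-\varepsilon}$ in spatial networks and in two-power planar networks. It is NP-hard to approximate within $N^{1/2-\varepsilon}$ in uniform planar networks.*

Our main theorem gives the exact threshold for each fixed width ratio.

**Theorem 3.** *Fix a rational $M>1$ and $0<\varepsilon<(M-1)/2$. For spatial networks with widths $1$ and $M$, it is NP-hard to distinguish between*

$$\mathrm{OPT}\ge(M-\varepsilon)\,\mathrm{BASE}\qquad\text{and}\qquad\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{BASE}.$$

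*The same holds for two-power planar networks. In both classes, approximation within any constant factor smaller than $M$ is therefore NP-hard.*

For example, if the critical capacities are drawn from $\{5,10,20,40\}$, the best polynomial-time approximation factor in general networks is exactly $8$, unless P = NP.

## 2 Algorithms for General Networks

*Proof (Theorem 1).* Under $\tau\equiv1$ every link has capacity $1$, and under any assignment it has capacity at most $M$. Dividing an optimal flow by $M$ shows that

$$\mathrm{BASE}\le\mathrm{OPT}\le M\cdot\mathrm{BASE}.\tag{1}$$

For the other bound we use a variant of the maximum adjacency ordering [11]. For $v\notin R$, the most that $v$ can send directly into a set $R$ is

$$c(v,R)=\min\Big(\beta(v),\ \max_w\ w\cdot|\{u\in R:\eta(v,u)\ge w\}|\Big),$$

where $w$ ranges over the widths. Start with $R=\{t\}$. Repeatedly add a node $v\notin R$ that maximizes $c(v,R)$, and set $\tau(v)$ to the maximizing width. Stop once $s$ has been added. Let $\theta$ be the smallest value at which a node was added.

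At the step attaining $\theta$, each of the at most $N-1$ nodes outside $R$ can send at most $\theta$ into $R$. Hence $\mathrm{OPT}\le(N-1)\theta$.

Now place $\theta$ units at $s$ and process the added nodes in reverse order. Each holds at most $\theta$ units when it is processed, and can pass all of them to nodes that entered $R$ before it. Thus $\tau$ admits a flow of value $\theta$. ∎

## 3 Hardness for an Unbounded Width Ratio

We first build a directed graph in which either all leaves can be reached at once or at most one can. We then simulate it with radios.

### 3.1 A Tree of Disjoint Paths Instances

Given a directed graph and distinct vertices $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [7].

By attaching new terminals, we may assume that each $a_i$ is incident only to one outgoing arc and each $b_i$ only to one incoming arc. Replace every other vertex by an arc that is preceded by a binary in-tree and followed by a binary out-tree. This preserves the answer. Every vertex now has degree at most three and out-degree at most two.

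Form a graph $H$ by adding two *exits* $c_1,c_2$ and the arcs $(b_1,a_2)$, $(b_1,c_1)$ and $(b_2,c_2)$. Let $n$ be the number of vertices of $H$, and call $a_1$ its *entry*.

Every vertex of out-degree two other than $b_1$ is a *switch*. We name one of its outgoing arcs its *wide arc* and the other its *narrow arc*. A *setting* opens exactly one outgoing arc at each switch. Arcs that leave other vertices are always open.

**Lemma 1.** *Some setting makes both exits reachable from the entry along open arcs if and only if the disjoint paths exist.*

*Proof.* If the paths exist, open their arcs.

Conversely, let $P_1$ and $P$ be simple open paths from $a_1$ to $b_1$ and to $b_2$ respectively. The path $P_1$ avoids $b_2$, which leads only to $c_2$. Since $b_1$ is the only vertex with two open outgoing arcs, $P$ begins with $P_1$ and continues along $(b_1,a_2)$. The rest of $P$ joins $a_2$ to $b_2$ and is disjoint from $P_1$. ∎

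Arrange copies of $H$ in a complete binary tree, with levels $h,h-1,\dots,1$ from the top. For $k>1$, identify the two exits of each level-$k$ copy with the entries of its two children. The top entry is the *root*, and the $F=2^h$ exits at level $1$ are the *leaves*. When discussing a level-$k$ copy or one of its arcs, we write $K=2^k$.

### 3.2 Placing the Radios

We first draw $H$ on the integer grid in $[0,W]^2$, where $W=16n$. Put the entry at $(W/2,W)$ and the exits at $(W/4,0)$ and $(3W/4,0)$. Each of these three vertices owns its column. The $i$th remaining vertex is put at $(3i-1,1)$ and owns columns $3i-2$, $3i-1$ and $3i$.

Give each arc a private row among $2,\dots,2n+1$ and, at each endpoint, a private column owned by that endpoint. Draw the arc along its first column, its row and its second column, with one sideways step at an endpoint if needed. Two arcs then meet only at common endpoints or at *crossings*, where both run straight. Each arc has length $O(n)$ and has $O(n)$ crossings.

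Scale the drawing of each copy by $100K$. Place the squares of its two children side by side directly below its own square, so that their entries coincide with its exits. All leaves then lie on one horizontal line.

Call the image of a unit edge of the drawing a *segment*. All segments lie on a grid of mesh $200$, so disjoint segments are at distance at least $200$.

Let $M=F$. Put one standard radio at each integer point of the drawing, and let $s$ be the radio at the root. Then make the following changes.

1. **Switches.** On the narrow arc of each switch, delete the radios at distances $1$, $2$ and $3$ from the switch. Let the point at distance $4$ hold $K$ radios.

2. **Valves.** On the last segment of each arc, take coordinates in which the segment runs from $(0,0)$ to the head at $(100K,0)$. Delete the radios at $(31,0),\dots,(40,0)$. Continue the line of radios from $(30,0)$ to $(30,4)$ and on to $(40+K,4)$. Add a *second radio* at each of $(41,4),\dots,(40+K,4)$. The radios at $(41,0),\dots,(100K-1,0)$ form the *outlet* of the arc. Its other radios, excluding those at its endpoints, form its *body*.

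3. **Crossings.** Take the crossing as the origin, with the horizontal arc directed to the right. The vertical arc is unchanged and keeps the radio at the origin. The horizontal arc is changed according to the class.
   - *Spatial:* reroute it from $(-5,0,0)$ to $(5,0,0)$ through $(-5,0,5)$ and $(5,0,5)$, with one radio per integer point.
   - *Two-power planar:* delete its radios strictly between $(-5,0)$ and $(5,0)$. Make the radio at $(-5,0)$ strong, and let $(5,0)$ hold $K$ radios.
   - *Uniform planar:* delete its radios at $(\pm1,0)$, and let each of $(\pm2,0)$ hold $\lceil\sqrt K\rceil$ radios.

4. **Collector.** Put a radio at each integer point of the horizontal line at distance $4$ below the leaves, across the width of the drawing. Its rightmost radio is $t$.

The valves give direction to symmetric links. In the forward direction, $K$ unit links feed the outlet, whose wide radios gather the flow. In the backward direction, an outlet radio must be narrow to use one of these links. That choice also reduces its link to the next outlet radio to capacity $1$.

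Each copy has $O(n^2K)$ radios, and its level has $F/K$ copies. The collector has $O(nF)$ radios. Therefore

$$F\le N=O(n^2hF).\tag{2}$$

Call the groups of coincident radios created in steps 1 and 3 *crowds*. The coordinates give the following two properties.

**(P1)** A link of critical capacity $M$ joins one of the following: two radios of the same body; consecutive radios of an outlet or of the collector; a vertex and the last outlet radio of an entering arc; or a vertex and the first body radio of a leaving arc that is not a narrow arc.

**(P2)** Outside the crowds, each point holds at most two radios. A crowd is linked to radios outside its own body in only two cases. A crowd from step 1 is linked to its switch. In the uniform planar class, a crowd from step 3 is linked to $O(1)$ radios of the vertical arc.

For (P2), observe that the other arcs at a switch leave it in different axis directions. Their radios are therefore at distance at least $\sqrt{17}>4$ from the crowd of that switch.

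### 3.3 Analysis

**Lemma 2.** *If the disjoint paths exist, then $\mathrm{OPT}\ge F$.*

*Proof.* In each copy, open the arcs of the two paths. Route $K$ units along the first path to $b_1$. Send half of them to $c_1$, and the other half through $a_2$ and the second path to $c_2$. Every leaf receives one unit.

Make the following radios narrow:

- switches whose narrow arc is open;
- leaves;
- second radios in valves;
- strong radios;
- the upstream crowd at each uniform planar crossing.

Make all other radios wide. Wide links have capacity $F\ge K$, which suffices along unbroken lines of radios, including the distribution of flow to and from adjacent crowds.

It remains to check the gaps. A narrow switch or a strong radio has $K$ unit links to the following crowd. Two crowds at a uniform planar crossing have $\lceil\sqrt K\rceil^2\ge K$ unit links between them. In a valve, each of the $K$ second radios can take one unit from the wide radio at the same point and send it to the outlet.

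Finally, each leaf sends its unit to the collector, which carries it to $t$. ∎

**Lemma 3.** *If the disjoint paths do not exist, then $\mathrm{OPT}=O(n^2h)$ in the spatial and two-power planar classes, and $\mathrm{OPT}=O(n^2h\sqrt F)$ in the uniform planar class.*

*Proof.* Fix an assignment. At each switch, open the wide arc if its radio is wide, and the narrow arc otherwise. Let $A$ be the set of vertices reachable from the root along open arcs. By Lemma 1, at most one copy per level is entered. So $|A|\le nh$, and at most $3nh$ arcs touch $A$.

Call an arc *live* if it is open and its tail is in $A$. Let $S$ consist of:

- the radios at the vertices of $A$;
- all radios of live arcs;
- for each non-live arc with head in $A$, its outlet radios from the head backwards, up to and including the first narrow one (the whole outlet if none is narrow).

Then $s\in S$ and $t\notin S$.

We claim that no link of capacity $M$ leaves $S$. Such a link has a wide sender and is listed in (P1). A body lies entirely inside or entirely outside $S$, and if it is inside, so is its tail. A wide outlet radio in $S$ has all its neighbors at distance $1$ in $S$. For a vertex in $A$, the last radio of every entering outlet is in $S$. If that vertex is wide, all its leaving arcs other than a narrow arc are live. The collector is disjoint from $S$. This covers (P1) and proves the claim.

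Thus the capacity of the cut is the number of links that leave $S$ from narrow radios. There are three kinds of sender.

- *A radio on a non-live arc.* There is at most one narrow radio of $S$ on each such arc. It has $O(1)$ links, by (P2).
- *A vertex of $A$.* It has $O(1)$ links to radios outside crowds. If it is a narrow switch, its crowd belongs to $S$.
- *A radio on a live arc.* A receiver outside $S$ must belong to another arc. Both radios are then within constant distance of a common endpoint or crossing of the two arcs. By (P2), each endpoint accounts for $O(1)$ such links. Each crossing accounts for $O(1)$, or $O(\sqrt K)$ in the uniform planar class.

There are $O(nh)$ relevant arcs, each with $O(n)$ crossings. Since $K\le F$, the bounds follow. ∎

*Proof (Theorem 2).* Take $h=\lceil(6/\varepsilon)\log_2n\rceil$. The construction has polynomial size, and $N^\varepsilon\ge n^6$. By (2) and Lemmas 2 and 3, the gap is $\Omega(N/(n^2h)^2)$ in the first two classes and $\Omega(\sqrt N/(n^2h)^{3/2})$ in the third. For large $n$, these exceed $N^{1-\varepsilon}$ and $N^{1/2-\varepsilon}$ respectively. ∎

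## 4 Hardness for a Fixed Width Ratio

The preceding reduction gives nothing when $M$ is a constant. A narrow node still sends one unit over each of its short links, and these leaks soon add up to more than $M$.

We now build a network with a *nominal value* $Y$, which is attainable for yes-instances. Suppose that only $\rho Y$ is attainable for no-instances, and let a node feed this network through $Y/M$ short links. On a no-instance, the flow through the combination is limited to $\rho Y$ when the node is wide and to $Y/M$ when it is narrow. So the narrow choice carries a penalty as long as $\rho>1/M$.

The penalty may be tiny, but it limits the number of narrow nodes in a group to a constant. Label Cover remains hard when each variable may take a constant number of labels. We use this to decrease $\rho$ by a constant factor, and we repeat until $\rho$ is close to $1/M$.

### 4.1 A Simplified Model

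A *schematic* consists of *hubs*, which include $s$ and $t$, and *selectors*. A selector $x$ has an *input hub*, a *far hub* with a positive integer size $b(x)$, and possibly a *near hub* with a positive integer size $b'(x)$. These hubs are distinct.

An arc of infinite capacity leads from the input hub to $x$. A *setting* declares each selector narrow or wide, which gives its outgoing arcs the following capacities.

| | to the far hub | to the near hub |
|---|---|---|
| narrow | $b(x)$ | $b'(x)$ |
| wide | $0$ | $Mb'(x)$ |

A *closed cut* is a set $S$ of hubs, with $s\in S$ and $t\notin S$, that contains the input hub of every selector whose far or near hub is in $S$. Its capacity is the total capacity of the arcs that lead to hubs outside $S$ from selectors whose input hub is in $S$.

A schematic *carries $Y$* if some setting admits an $s$-$t$ flow of value $Y$. It is *bounded by $Z$* if every setting admits a closed cut of capacity at most $Z$. We insist on closed cuts because links between radios can also be used backwards.

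We will need two lemmas.

**Lemma 4.** *Fix a rational $M>1$ and $0<\xi\le1-1/M$. From a 3SAT formula and a positive integer $Y_0$ with $Y_0/M$ integral, one can compute in polynomial time a schematic $G$ and an integer $Y\ge Y_0$ with the following properties.*

1. *If the formula is satisfiable, $G$ carries $Y$. Otherwise, $G$ is bounded by $(1/M+\xi)Y$.*
2. *All sizes are at most $Y$. The ratio $Y/Y_0$ and the numbers of hubs and selectors are polynomial in the length of the formula and independent of $Y_0$.*

**Lemma 5.** *Let $G$ have at most $\nu$ hubs and at most $\nu$ selectors, and let all its sizes be at most an integer $Y$. In time polynomial in $\nu$ and $Y$, one can construct a spatial network, and also a two-power planar network, with the following properties. If $G$ carries $Y$, then $\mathrm{OPT}\ge Y$. If $G$ is bounded by $Z$, then $\mathrm{OPT}\le Z+150\nu^2\sqrt Y$.*

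We deduce the main theorem before proving them.

*Proof (Theorem 3).* Choose a polynomially bounded $Y_0\ge(150\nu^2/\xi)^2$ with $Y_0/M$ integral. This is possible because $\nu$ does not depend on $Y_0$. The lemmas give a network with $\mathrm{OPT}\ge Y$ if the formula is satisfiable, and $\mathrm{OPT}\le(1/M+2\xi)Y$ if it is not.

Compute BASE. By (1), the formula is unsatisfiable if $\mathrm{BASE}<Y/M$, and satisfiable if $\mathrm{BASE}>(1/M+2\xi)Y$. In these two cases, output just two radios $s$ and $t$, at distance $4$ or $1$ respectively.

Otherwise, output the constructed network. It has $\mathrm{OPT}\ge\frac{M}{1+2\xi M}\mathrm{BASE}$ in the satisfiable case, and $\mathrm{OPT}\le(1+2\xi M)\mathrm{BASE}$ in the unsatisfiable case. A sufficiently small $\xi$ gives the theorem. ∎

### 4.2 A Recursive Construction

A Label Cover instance has a set $X$ of variables, an alphabet $\Sigma$ and a set $E$ of constraints. A constraint $e=(u,v,\pi)$ consists of two distinct variables and a map $\pi:\Sigma\to\Sigma$. A labeling $\ell:X\to\Sigma$ satisfies it if $\pi(\ell(u))=\ell(v)$. We use the following standard consequence of the PCP theorem and parallel repetition [1][12]. See [6] for the bounded-occurrence version.

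**Theorem 4 (known).** *For each $\gamma>0$ there are constants $q\ge2$ and $\Delta$, and a polynomial-time reduction from 3SAT to Label Cover instances in which $|\Sigma|=q$ and each variable lies in between $1$ and $\Delta$ constraints. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than $\gamma|E|$ constraints.*

We apply it with $\gamma=1/(2\lambda^2)$, where $\lambda=\lceil2/\xi\rceil$.

A *pair* is an element of $X\times\Sigma$. A *test* $z=(e,B)$ consists of a constraint $e=(u,v,\pi)$ and a set $B\subseteq\Sigma$. It is *hit* by the pairs $(u,a)$ with $\pi(a)\in B$ and by the pairs $(v,a)$ with $a\notin B$.

Let $d(z)$ be the number of pairs that hit $z$, and let $D(p)$ be the number of tests hit by the pair $p$. Both are at least $1$. Put

$$I=\sum_zd(z)=\sum_pD(p)=q2^q|E|,\qquad T=(q-1)|X|+I.$$

Since $|X|\le2|E|$, we have $T\le q(2^q+2)|E|$.

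Let $G$ be a schematic with nominal value $Y$, where $Y$ and $Y/M$ are integers. To place a copy of $G$ *from* one hub *to* another is to identify its source and sink with these hubs. We define a schematic $G'$ with nominal value $TY$.

Start with hubs $s$ and $t$, a hub $r_u$ for each variable $u$, hubs $y_p$ and $o_p$ for each pair $p$, and a hub $z$ for each test. For each pair $p$, add a selector $x_p$ with input hub $s$, near hub $y_p$ of size $Y/M$, and far hub $o_p$ of size $D(p)Y$. Then place the following copies of $G$:

1. one from $y_{(u,a)}$ to $r_u$, for each pair $(u,a)$;
2. $q-1$ from $r_u$ to $t$, for each variable $u$;
3. $d(z)-1$ from $s$ to $z$, for each test $z$;
4. one from $z$ to $o_p$, whenever $p$ hits $z$;
5. $D(p)$ from $o_p$ to $t$, for each pair $p$.

Making $x_{(u,a)}$ narrow represents giving label $a$ to $u$. The first two types penalize a variable with many labels. The last three penalize a test that no chosen pair hits.

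### 4.3 Analysis

**Lemma 6.** *If the Label Cover instance is satisfiable and $G$ carries $Y$, then $G'$ carries $TY$.*

*Proof.* Let $\ell$ satisfy all constraints, and call the pairs $(u,\ell(u))$ chosen. Each test is hit by exactly one chosen pair. Make the selectors of chosen pairs narrow and the other $x_p$ wide. Set each copy of $G$ so that it carries $Y$.

For each variable $u$, the $q-1$ wide selectors send $Y$ units each through their near hubs and $r_u$ to $t$. This contributes $(q-1)|X|Y$.

Each narrow selector $x_p$ sends $D(p)Y$ units to $o_p$. Each test $z$ draws $(d(z)-1)Y$ units from $s$, and sends $Y$ to $o_p$ for each unchosen pair $p$ that hits it. Thus every hub $o_p$ receives $D(p)Y$ units, which it forwards to $t$. This contributes $IY$. ∎

**Lemma 7.** *Let $\delta=1/(2\Delta q(2^q+2))$, and suppose that no labeling satisfies more than $\gamma|E|$ constraints. If $G$ is bounded by $\rho Y$, where $1/M+\xi\le\rho\le1$, then $G'$ is bounded by $(1-\delta)\rho TY$.*

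*Proof.* Fix a setting of $G'$, and call a pair $p$ narrow or wide according to $x_p$. Let $L(u)=\{a:(u,a)\text{ is narrow}\}$. A variable $u$ is *long* if $|L(u)|>\lambda$, and *short* otherwise. A test is *dead* if no narrow pair hits it. Let $n_L$ and $n_D$ be the numbers of long variables and dead tests.

We first show that one of these numbers is large. If a constraint $e=(u,v,\pi)$ has $\pi(L(u))\cap L(v)=\emptyset$, then the test $(e,L(v))$ is dead.

Consider next the constraints for which this intersection is nonempty and both variables are short. Label each variable independently and uniformly from its list, or arbitrarily if the list is empty. Each of these constraints is satisfied with probability at least $1/\lambda^2$. So there are at most $\lambda^2\gamma|E|=|E|/2$ of them.

All other constraints contain a long variable. Hence $\Delta n_L+n_D\ge|E|/2$, and

$$n_L+n_D\ge\frac{|E|}{2\Delta}\ge\delta T.\tag{3}$$

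We now construct a closed cut $S$. Among the hubs that are not internal to a copy of $G$, it contains exactly:

- the source $s$;
- $o_p$ for each narrow pair $p$;
- each test that is not dead;
- $r_u$ and all $y_{(u,a)}$, for each short variable $u$;
- $y_{(u,a)}$ for each wide pair $(u,a)$ with $u$ long.

No copy of $G$ leads from outside $S$ into $S$. For type 1, $r_u\in S$ implies that all $y_{(u,a)}$ are in $S$. For type 4, $o_p\in S$ implies that no test hit by $p$ is dead. The other types start at $s$ or end at $t$.

If both ends of a copy are on the same side, put all its internal hubs on that side, at no cost. Otherwise, call the copy *cut*, and extend $S$ by a closed cut of that copy with capacity at most $\rho Y$. Since every $x_p$ has input hub $s$, the result is a closed cut of $G'$.

We bound its capacity. The far arc of $x_p$ contributes nothing, since either $o_p\in S$ or the arc has capacity zero.

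Consider the near arcs and the copies of types 1 and 2 that belong to a variable $u$. If $u$ is short, only the type 2 copies contribute, for a total of at most $(q-1)\rho Y$. If $u$ is long, each wide pair contributes a cut copy of type 1, and each narrow pair contributes its near arc. The total is then at most

$$(q-|L(u)|)\rho Y+|L(u)|\frac YM\ \le\ q\rho Y-|L(u)|\,\xi Y\ \le\ (q-2)\rho Y,$$

because $|L(u)|\,\xi\ge2\ge2\rho$.

For the remaining types, let $m(z)$ be the number of narrow pairs that hit $z$. The number of cut copies of type 5 is $\sum_{p\text{ narrow}}D(p)=\sum_zm(z)$. A test that is not dead has $d(z)-m(z)$ cut copies of type 4 and none of type 3. A dead test has $m(z)=0$, with $d(z)-1$ cut copies of type 3 and none of type 4. So exactly $I-n_D$ copies of types 3, 4 and 5 are cut.

Altogether, the capacity is at most $(T-n_L-n_D)\rho Y$. Inequality (3) completes the proof. ∎

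*Proof (Lemma 4).* Let $G_0$ have hubs $s$ and $t$ and one selector, with input hub $s$, far hub $t$ of size $Y_0$, and no near hub. It carries $Y_0$ and is bounded by $Y_0$. Define $G_{j+1}=G_j'$ and $Y_j=T^jY_0$.

If the formula is satisfiable, $G_j$ carries $Y_j$ by Lemma 6. Otherwise, Lemma 7 and induction show that $G_j$ is bounded by

$$\max\{(1-\delta)^j,\ 1/M+\xi\}\,Y_j.$$

Take $j=\lceil\delta^{-1}\ln M\rceil$, so that $(1-\delta)^j\le1/M$, and output $G=G_j$ and $Y=Y_j$.

The number $j$ is a constant. Each step uses $O(|E|)$ copies, hubs and selectors, and multiplies the nominal value by $T=O(|E|)$. Finally, $D(p)\le T$, so no size exceeds $Y_j$. ∎

### 4.4 Placing the Radios

*Proof (Lemma 5).* Number the hubs and the selectors from $1$. Hub $j$ gets a *row* of integer points from $(0,20j)$ to $(60\nu+60,20j)$, each holding $\lceil\sqrt Y\rceil$ radios. Extend the rows of hubs $s$ and $t$ to the left by a point with $Y$ radios, and then by a point with one radio. These two single radios are the source and sink of the network.

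The $i$th selector $x$ is a single radio at $(60i,0)$. It has a *lead* to each of its hubs. In coordinates centered at $x$, the leads are as follows.

- The input lead runs upwards from $(0,4)$.
- The far lead has a *port* of $b(x)$ radios at $(-4,0)$. It resumes at $(-8,0)$, runs to $(-20,0)$, and turns upwards.
- The near lead, if present, has a port of $b'(x)$ radios at $(1,0)$. It resumes at $(5,0)$, runs to $(20,0)$, and turns upwards.

Apart from the ports, each integer point of a lead holds $Y$ radios. Each lead ends one step below the row of its hub. We regard input leads as directed towards the selector, and the other leads as directed away from it.

A lead may have to cross the rows of other hubs. Take such a crossing as the origin.

- In the spatial class, reroute the lead from $(0,-5,0)$ to $(0,5,0)$ through $(0,-5,5)$ and $(0,5,5)$.
- In the two-power planar class, delete the lead's points strictly between $(0,-5)$ and $(0,5)$. At the upstream one of these two points, replace the $Y$ radios by one strong radio.

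All other radios are standard. The *territory* of a hub consists of its row and its leads.

Suppose that $G$ carries $Y$. Take an acyclic flow of that value, so that at most $Y$ units pass through any hub or selector. Give each selector its width from the setting, and make all other radios narrow.

The points of a territory form a tree. Any two consecutive points are joined, in the required direction, by a complete bipartite graph with at least $Y$ unit links. This includes the gaps at ports and crossings. The same holds between an input lead and its selector. The links from a selector to a port have total capacity equal to that of the corresponding arc of $G$.

Route the flow along these trees, and spread the flow between two points evenly over the links joining them. This respects all capacities. It also conserves flow, since the radios at a point get equal shares of its inflow and outflow. Hence $\mathrm{OPT}\ge Y$.

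Now suppose that $G$ is bounded by $Z$. Any assignment induces a setting, which has a closed cut $S$ of capacity at most $Z$. Let $\hat S$ consist of the territories of the hubs in $S$, together with the selectors whose input hub is in $S$.

A selector is linked only to its ports and to the point $(0,4)$ of its input lead. Since $S$ is closed, no link leads from a territory in $\hat S$ to a selector outside $\hat S$. The links that leave $\hat S$ from selectors have total capacity equal to the capacity of $S$.

It remains to consider links between territories. Distinct territories are at distance at least $\sqrt{17}>4$, so every such link starts at a strong radio. A strong radio is at distance at least $15$ from all selectors, all other leads, and all rows except the one being crossed. It reaches at most $25$ points of that row, all at distance greater than $3$. These links have total capacity at most $25\lceil\sqrt Y\rceil\le50\sqrt Y$.

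There are at most $3\nu^2$ crossings, so $\hat S$ has capacity at most $Z+150\nu^2\sqrt Y$. ∎

## 5 Conclusion

Unless P = NP, the approximation threshold for maximum flow in general networks with adaptive channel width is exactly $M$ for each fixed rational width ratio $M$. When the ratio is unrestricted, the optimal exponent of $N$ is $1$. In particular, the $\frac{e}{e-1}$ guarantee of [2] extends to all networks of a fixed rational width ratio $M$ only when $M\le\frac{e}{e-1}$, where ignoring adaptivity already achieves it.

Our geometric instances use sharp transmission ranges and dense groups of radios, and the lower bounds make no claim about models that exclude these. For identical radios in the plane, we leave open the gap between $N^{1/2-\varepsilon}$ and $N-1$, as well as the threshold for fixed $M$.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3):501–555, 1998.
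2. Y. Azar, A. Mądry, T. Moscibroda, D. Panigrahi, and A. Srinivasan. Maximum bipartite flow in networks with adaptive channel width. In *ICALP*, 2009. Journal version: *Theor. Comput. Sci.*, 412(24):2577–2587, 2011.
3. A. Björklund, T. Husfeldt, and S. Khanna. Approximating longest directed paths and cycles. In *ICALP*, pages 222–233, 2004.
4. R. Chandra, R. Mahajan, T. Moscibroda, R. Raghavendra, and P. Bahl. A case for adapting channel width in wireless networks. In *SIGCOMM*, pages 135–146, 2008.
5. K. Chandrasekaran, E. Grigorescu, G. Istrate, S. Kulkarni, Y.-S. Lin, and M. Zhu. The maximum binary tree problem. arXiv:1909.07915.
6. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
7. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 10(2):111–121, 1980.
8. V. Guruswami, S. Khanna, R. Rajaraman, F. B. Shepherd, and M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *J. Comput. Syst. Sci.*, 67(3):473–496, 2003.
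9. D. Karger, R. Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98, 1997.
10. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 41(5):960–981, 1994.
11. H. Nagamochi and T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. *SIAM J. Discrete Math.*, 5(1):54–66, 1992.
12. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3):763–803, 1998.
13. F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627.
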